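# Optimal Complexity of Fréchet Means in Hadamard Spaces via Thin Cones and Random Conformal Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many geodesic computations are needed to average points in a space of nonpositive curvature. Sturm's inductive mean uses diminishing step sizes and reaches squared error $O(1/T)$ after $T$ steps, and no faster general method is known. We prove that none exists, even for three data points. We first construct a three-dimensional polyhedral CAT(0) space in which every point obtained by $T$ rounds of geodesic interpolation has squared error at least $1/(48T)$. We then extend the $\Omega(1/T)$ bound to arbitrary randomized algorithms on smooth seven-dimensional Hadamard manifolds. These algorithms may query any point, issue many queries in parallel, and use exact exponential maps, logarithms, parallel transport and derivatives of every order. The worst-case complexity of locating a Fréchet mean within distance $\varepsilon$ is therefore $\Theta(\varepsilon^{-2})$. The same holds for the center of the smallest enclosing ball, and the lower bounds also cover medians and all $p$-means.

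## 1 Introduction

A basic task in learning from non-Euclidean data is to compute the *Fréchet mean* of points $a_1,\dots,a_n$, that is, the minimizer of $\sum_i d(x,a_i)^2$. It is the centroid step of clustering and a standard summary of covariance matrices, hyperbolic embeddings and phylogenetic trees (Billera et al., 2001). These data lie in *Hadamard spaces*, the complete geodesic spaces of nonpositive curvature, where the mean exists and is unique.

The standard general algorithm is the inductive mean of Sturm (2003). It repeatedly moves toward a random data point by a diminishing fraction of the distance, and its expected squared error is $O(1/T)$. Goodwin et al. (2024a) point out that all known general methods are of this kind and that they are slow. In Euclidean space, by contrast, the mean of three points takes two interpolations. To our knowledge it has remained open whether a general method can converge linearly for a fixed number of points, or improve on Sturm's rate at all.

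Two obstacles stand in the way of a lower bound. The first is the *rigidity of the objective*. Existing lower bounds for geodesically convex optimization design an adversarial function. Here the function is a sum of three squared distances, so all of the difficulty must come from the space.

The second obstacle is *extrapolation*. On a manifold, an algorithm can extend geodesics and combine tangent vectors. It can therefore use momentum, dual variables, Newton steps or cutting planes. A bound for interpolation alone says nothing about these methods.

For the first obstacle, we give each data point its own convex region and let the three regions overlap only in a thin cone. The mean is the tip of the cone, and no single geodesic makes much progress toward it. For the second, we add three unstable directions and place random deflections on thin shells around the explored region. A geodesic between known points is almost unaffected. A geodesic shot into the unexplored region is thrown off course almost at once.

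Our contributions are the following.

- We show that the mean of three points in a three-dimensional CAT(0) cone stays at squared distance $\Omega(1/T)$ from everything that $T$ rounds of interpolation can produce.
- We prove the same bound for all randomized algorithms with exact Riemannian oracles in dimension seven, with no linear-span assumption.
- We deduce that the classical diminishing-step methods for means and smallest enclosing balls are optimal up to constants.

**Table 1.** Squared distance to the mean of a fixed number of points after $T$ rounds.

| Result | Spaces | Algorithms | Bound |
|---|---|---|---|
| Sturm (2003) | all Hadamard spaces | random inductive mean | $O(1/T)$ |
| Lim and Pálfia (2014) | all Hadamard spaces | deterministic inductive mean | $O(1/T)$ |
| Afsari et al. (2013) | manifolds of bounded curvature | gradient descent | linear, with a curvature-dependent rate |
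| Theorem 4.4 | CAT(0) cones of dimension 3 | all interpolation methods | $\Omega(1/T)$ |
| Theorem 4.5 | Hadamard manifolds of dimension 7 | all randomized oracle algorithms | $\Omega(1/T)$ |

## 2 Related Works

**Means in Hadamard spaces.** Deterministic and proximal versions of the inductive mean were developed by Lim and Pálfia (2014), Bačák (2014), and Ohta and Pálfia (2015). Miller et al. (2015) applied it to tree space. Goodwin et al. (2024b) analyze stochastic and incremental subgradient methods for medians and $p$-means. For the smallest enclosing ball, the farthest-point iteration of Bădoiu and Clarkson (2003) was extended to curved spaces by Arnaudon and Nielsen (2013) and Lewis et al. (2024). The general rates in this literature are all sublinear.

**Faster methods under additional structure.** With a lower curvature bound, gradient descent converges linearly (Afsari et al., 2013), as do variance-reduced methods (Zhang et al., 2016). Interior-point methods apply to certain symmetric spaces (Hirai et al., 2023), and cutting planes apply cell by cell in cubical complexes (Goodwin et al., 2024a). Our results show that some such additional structure is necessary.

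**Oracle lower bounds.** Hamilton and Moitra (2021) showed that negative curvature obstructs acceleration when the oracle is noisy. Criscitiello and Boumal (2022, 2023) treated exact oracles, and Criscitiello (2026) gives tight bounds for Lipschitz functions on hyperbolic space. These are the closest earlier results, and we share their use of rapidly diverging geodesics. They fix the space and hide a specially designed objective, so they do not apply to Fréchet means.

In Euclidean space, a sum of a fixed number of Lipschitz, strongly convex functions can be minimized with proximal oracles at rate $1/T^2$, up to logarithms (Woodworth and Srebro, 2016). The proximal map of a squared distance is a geodesic interpolation, so our bounds rule out this acceleration in Hadamard spaces. Revealing hidden parameters in stages is a classical device (Nemirovski and Yudin, 1983).

**Iterated convex hulls.** Lytchak and Petrunin (2022) proved that in generic Riemannian manifolds of dimension at least three, the convex hull of three points not on a common geodesic is not closed. That result is qualitative and does not concern the mean. The mechanism in our cone resembles the familiar slow convergence of alternating projections between subspaces at a small angle.

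## 3 Methods

### 3.1 Notations

We write $|\cdot|$ for Euclidean and Riemannian norms, and $r_+=\max(r,0)$. The point at fraction $\lambda$ along the geodesic from $x$ to $y$ is $x\#_\lambda y$. For $1\le p<\infty$, let
$$F_p(x)=\Big(\frac1n\sum_{i=1}^n d(x,a_i)^p\Big)^{1/p},\qquad F_\infty(x)=\max_i d(x,a_i).$$
We denote the minimum by $F_p^\star$ and any minimizer by $x_p^\star$. The cases $p=1,2,\infty$ are the median, the mean and the circumcenter.

The *iterated hulls* of the data are
$$A_0=\{a_1,\dots,a_n\},\qquad A_{j+1}=\{x\#_\lambda y:\ x,y\in A_j,\ \lambda\in[0,1]\}.$$

### 3.2 Preliminary

We use the following standard facts. For the metric geometry, see Bridson and Haefliger (1999, Part II).

**(P1)** In a Hadamard space,
$$d(z,x\#_\lambda y)^2\le(1-\lambda)d(z,x)^2+\lambda d(z,y)^2-\lambda(1-\lambda)d(x,y)^2. \tag{1}$$
Distance functions and balls are convex, and $d(x\#_\lambda y,x'\#_\lambda y')\le\max\{d(x,x'),d(y,y')\}$. An $\ell_2$-product of Hadamard spaces is Hadamard, and its geodesics are computed coordinatewise.

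**(P2)** (Reshetnyak.) Gluing finitely many Hadamard spaces along a common closed convex set $K$ gives a Hadamard space. Each piece embeds isometrically. Points in different pieces are at distance $\min_{z\in K}[d(x,z)+d(z,y)]$.

**(P3)** A *Hadamard manifold* is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. It is a Hadamard space, its exponential maps are diffeomorphisms, and $d(\cdot,y)^2$ is smooth with Hessian $\succeq2I$. If $\varphi$ is smooth, convex and bounded below by a positive constant, then $\mathbb R^3\times\mathbb R$ with metric $|dx|^2+\varphi(x)^2d\tau^2$ is a Hadamard manifold (Bishop and O'Neill, 1969).

**(P4)** Let $g=e^{2u}\bar g$, and take all derivatives and norms with respect to $\bar g$. For a tangent plane $\Sigma$,
$$e^{2u}\sec_g(\Sigma)=\sec_{\bar g}(\Sigma)-\operatorname{tr}_\Sigma\nabla^2u-|(\nabla u)^\perp|^2, \tag{2}$$
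where $\perp$ denotes the component orthogonal to $\Sigma$. A $g$-geodesic $c$, parametrized by $\bar g$-arclength, satisfies $\nabla_{c'}c'=\nabla u-\langle\nabla u,c'\rangle c'$. Hence every $C^2$ function $\Psi$ satisfies, along $c$,
$$(e^u\Psi')'=e^u\,\mathcal L\Psi,\qquad \mathcal L\Psi:=\nabla^2\Psi(c',c')+\langle\nabla\Psi,\nabla u\rangle. \tag{3}$$

### 3.3 Algorithm

The following variant of the methods of Sturm and of Bădoiu and Clarkson attains the optimal rate.

> **Algorithm 1** (for $p\in\{2,\infty\}$)
>
> 1. Set $x_0=a_1$.
> 2. For $r=0,\dots,T-1$, choose a data point $a$ and set $x_{r+1}=x_r\#_{2/(r+2)}a$. The point $a$ is uniformly random if $p=2$, and farthest from $x_r$ if $p=\infty$.
> 3. Output $x_r$, $1\le r\le T$, with probability proportional to $r$.

### 3.4 The Thin-Cone Instance

Fix an integer $k\ge1$, and define $\theta\in(0,\pi/2)$ by $\sin^2\theta=1/(12k)$. Let $w_1,w_2,w_3\in\mathbb R^2$ be unit vectors with sum zero. In $\mathbb R^3$, put
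$$a_i=(w_i,0),\qquad \nu_i=(\cos\theta\,w_i,\,-\sin\theta),$$
$$K=\{y:\langle\nu_i,y\rangle\le0\text{ for }i=1,2,3\},\qquad K_i=K+\mathbb R_{\ge0}\,\nu_i .$$
Thus $K$ is a thin vertical cone whose tip is the center of the data triangle.

For $i\ne j$ we have $\langle\nu_i,\nu_j\rangle=(3\sin^2\theta-1)/2<0$. Therefore
$$\langle\nu_j,x\rangle\le0\quad\text{for all }x\in K_i\text{ and }j\ne i, \tag{4}$$
and so $K_i\cap K_j=K$. Moreover $a_i\in K_i$, because
$$a_i-\cos\theta\,\nu_i=\sin\theta\,(\sin\theta\,w_i,\cos\theta)\in K. \tag{5}$$

Let $X_k=K_1\cup K_2\cup K_3$, with the metric obtained by gluing the three pieces along $K$. By (P2) it is a Hadamard space. Its metric satisfies $d(x,y)\ge|x-y|$ and $d(0,x)=|x|$.

### 3.5 The Random Conformal Lift

We first replace $X_k$ by a smooth manifold. For data in a Hadamard manifold and a tolerance $\alpha>0$, define the *approximate hulls* by $\Omega_0=A_0$ and
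$$\Omega_{j+1}=\{z:\ d(x,z)+d(z,y)\le d(x,y)+\alpha\text{ for some }x,y\in\Omega_j\}.$$
Each $\Omega_j$ is compact and lies in the interior of $\Omega_{j+1}$.

**Lemma 3.1.** *Fix $k$. For every $\alpha\in(0,1)$ there are a four-dimensional Hadamard manifold $M$ of negative curvature, points $a_1,a_2,a_3$ in a ball of radius $1+\alpha$, and a $1$-Lipschitz map $\Pi:M\to\mathbb R^3$ with $\Pi(a_i)=(w_i,0)$, such that*
$$\min_{\Omega_k}|\Pi|\ge(48k)^{-1/2}-o(1)\qquad\text{as }\alpha\to0 .$$

**Levels.** For $1\le j\le k$, choose a smooth $h_j:M\to[0,1]$ that vanishes exactly on $\Omega_{j-1}$ and equals $1$ outside $\Omega_j$. The *level function* $H=\sum_jh_j$ satisfies
$$\{H\le j\}=\Omega_j\quad(0\le j<k),\qquad H=k\ \text{ outside }\Omega_k .$$
Let $D=\operatorname{diam}\Omega_k$, and let $C_H\ge1$ bound $|\nabla H|$ and $\|\nabla^2H\|$. Choose $\kappa\in(0,1]$ with $\sec_M\le-\kappa$ on $\Omega_k$. Fix an integer $L$ such that
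$$\frac{L-1}{2\sqrt{C_HL}}>D+1. \tag{6}$$

**Deflections.** Each level contains $L$ disjoint shells. Let $\psi:\mathbb R\to[0,1]$ be smooth, compactly supported in $(1/2,1)$, and equal to $1$ on $[0.6,0.9]$. For vectors $v_1,\dots,v_{kL}$ in the unit ball of $\mathbb R^3$, define
$$W(x)=\eta\sum_{l=1}^{kL}\psi\big(LH(x)-l+1\big)\,v_l .$$
This function vanishes outside $\Omega_k$. We fix $\eta>0$ so small that $|W|$, $\|\nabla W\|$ and $\|\nabla^2W\|$ are at most $\kappa/5$ for every choice of the $v_l$.

**The metric.** Let $\bar g$ be the product metric on $M\times\mathbb R^3$. For $\Lambda\ge2$, set
$$g=e^{2u}\bar g,\qquad u(x,t)=\Lambda\Big(\frac{|t|^2}2+\frac{|t|^4}4\Big)+\langle W(x),t\rangle . \tag{7}$$

**Lemma 3.2.** *For every choice of the $v_l$, the space $(M\times\mathbb R^3,g)$ is a Hadamard manifold, and $u\ge-1/(2\Lambda)$.*

In the hard instance, the $v_l$ are independent and uniform on the unit sphere, and the data points are $(a_i,0)$.

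## 4 Theoretical Analysis

We state a normalization and two models of computation, followed by one lower bound for each model.

**Assumption 4.1 (Unit radius).** The data lie in a closed ball of radius $1$.

**Assumption 4.2 (Interpolation access).** After $T$ rounds, the algorithm outputs a point of $A_T$.

This model allows complete knowledge of the space and any number of interpolations per round. It contains the inductive means, the splitting proximal point methods and the farthest-point iteration.

**Assumption 4.3 (Riemannian oracle access).** The space is $\mathbb R^N$ with an unknown smooth Hadamard metric, in normal coordinates at $a_1$. The algorithm receives the coordinates of the data. A query is either two arbitrary points, or an arbitrary point and a tangent vector at it. The oracle returns the corresponding geodesic segment and the germ of the metric tensor along it. The algorithm may be randomized. It makes at most $Q$ queries in $T$ adaptive rounds and may output any point of $\mathbb R^N$.

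The answers determine distances, exponential maps, logarithms, parallel transport, curvature and all of their derivatives. This model therefore includes accelerated, primal–dual and higher-order Riemannian methods.

**Theorem 4.4.** *Under Assumptions 4.1 and 4.2, the following hold with $n=3$.*

*(i) (Distance.) For every $T\ge1$ and $p\in[1,\infty]$, every output $\hat x$ on the instance $X_T$ satisfies*
$$d(\hat x,x_p^\star)^2\ge\frac1{48T}.$$

*(ii) (Objective value.) On the same instance, $F_p(\hat x)-F_p^\star\ge1/(220T)$.*

*(iii) (One instance for all $T$.) There is a single instance in a compact Hadamard space on which, for every $T\ge1$, every output satisfies*
$$d(\hat x,x_2^\star)^2\ge\frac1{96\,T\,(2+\log_2T)^2}.$$

Part (iii) excludes linear convergence of interpolation methods even with an instance-dependent rate. The next theorem removes the restriction to interpolation.

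**Theorem 4.5.** *For all $T,Q\ge1$ and $\delta\in(0,1)$, there is a distribution over instances with $N=7$ and $n=3$, satisfying Assumption 4.1, with the following property. For every algorithm satisfying Assumption 4.3, with probability at least $1-\delta$, the output $\hat x$ obeys*
$$d(\hat x,x_p^\star)^2\ge\frac1{250\,T}\qquad\text{and}\qquad F_p(\hat x)-F_p^\star\ge\frac1{1200\,T}$$
*for all $p\in[1,\infty]$ and all minimizers $x_p^\star$.*

The main difficulty is to keep the dimension fixed. All shells act on the same three coordinates, so a geodesic might touch a new shell, return to an older one, and have its deflection cancelled there. We show that crossing a whole level would require such a return at each of its $L$ shells, and that no geodesic can oscillate so often.

The matching upper bound is essentially known. We include a proof for completeness.

**Proposition 4.6.** *Under Assumption 4.1, for any $n$ and $p\in\{2,\infty\}$, Algorithm 1 satisfies*
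$$\mathbb E\,d(\hat x,x_p^\star)^2\le6/T,\qquad \mathbb E\,F_p(\hat x)-F_p^\star\le3/T.$$

Algorithm 1 takes $T$ rounds in either model. It uses one geodesic per round if $p=2$, and $n$ if $p=\infty$. For the mean and the circumcenter, the optimal number of rounds is therefore $\Theta(\varepsilon^{-2})$ for distance $\varepsilon$, and $\Theta(\varepsilon^{-1})$ for objective gap $\varepsilon$. The proofs are in Appendices A and B.

## 5 Conclusion and Discussion

Sturm's rate cannot be improved in general Hadamard spaces, even for three points in fixed dimension. Extrapolation, higher derivatives, randomization and parallel queries do not change the worst-case order.

The curvature of our manifolds is not bounded below uniformly in $T$. This is unavoidable, since gradient descent converges linearly under such a bound. The results also do not restrict algorithms that exploit an explicit description of a particular space. We leave open the sharp dependence on a curvature bound and the exact query complexity for $p\notin\{2,\infty\}$.

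---

Appendix A verifies the constructions of Section 3, and Appendix B proves the results of Section 4. The proof of Lemma 3.1 uses Lemma B.1, which depends only on Section 3.4. Throughout, $R=\sqrt{1+|t|^2}$.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

**An almost isometric embedding.** Let $\chi:\mathbb R\to\mathbb R$ be smooth and convex, zero on $(-\infty,0]$ and positive on $(0,\infty)$. For an integer $m\ge1$, put
$$\varphi_m(x)=\frac1m+m\sum_{i=1}^3\chi(\langle\nu_i,x\rangle).$$
By (P3), the metric $|dx|^2+\varphi_m(x)^2d\tau^2$ on $\mathbb R^3\times\mathbb R$ is Hadamard. Write $d_m$ for its distance. The projection $\Pi(x,\tau)=x$ is $1$-Lipschitz.

Define $\iota(x)=(x,i)$ for $x\in K_i\setminus K$, and $\iota(x)=(x,1)$ for $x\in K$. Let $x,y$ lie in the unit ball of $X_k$. At a point of $K$, moving between any two of the values $\tau=1,2,3$ costs at most $2/m$. Hence
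$$|x-y|\le d_m(\iota x,\iota y)\le d(x,y)+2/m .$$
If $x$ and $y$ share a piece $K_i$, the left side equals $d(x,y)$.

Otherwise, the geodesic from $\iota x$ to $\iota y$ has length at most $4$ and changes $\tau$ by at least $1$. It therefore passes over a point $z\in\mathbb R^3$ with $|z|\le5$ and $\varphi_m(z)\le4$. By compactness, $\operatorname{dist}(z,K)\to0$ uniformly as $m\to\infty$. Moreover,
$$d_m(\iota x,\iota y)\ge|x-z|+|z-y|\ge d(x,y)-2\operatorname{dist}(z,K).$$
So for large $m$, the map $\iota$ changes distances on the unit ball by at most $\alpha/2$.

Now multiply the metric by $\exp(\beta\,d_m(\cdot,\iota0)^2)$, with $\beta>0$. By (2) and (P3), the curvature becomes negative. Distances do not decrease, so the metric is complete and $\Pi$ remains $1$-Lipschitz. On bounded sets, the new distances converge uniformly to $d_m$ as $\beta\to0$. For small $\beta$ we obtain a manifold $M$ in which $\iota$ changes distances on the unit ball by at most $\alpha$. We take the points $\iota(a_i)$ as data. They lie within $1+\alpha$ of $\iota0$.

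**Stability of the hulls.** Inequality (1) has the following consequence, where $\ell=d(x,y)$:
$$d(x,z)\le\lambda\ell+b\ \text{ and }\ d(z,y)\le(1-\lambda)\ell+b\quad\Longrightarrow\quad d(z,x\#_\lambda y)^2\le\ell b+b^2. \tag{8}$$
Let $A_j$ be the iterated hulls in $X_k$, which lie in its unit ball. Let $e_j$ be the largest distance from a point of $\Omega_j$ to $\iota(A_j)$. Then $e_0=0$.

Take $z\in\Omega_{j+1}$ with witnesses $x,y\in\Omega_j$. Choose $x',y'\in A_j$ whose images are within $e_j+\alpha$ of $x$ and $y$. Set $\lambda=\min\{1,d(x,z)/d(x,y)\}$, with $\lambda=1$ if $x=y$. We compare four points in turn.

1. By (8) with $b=\alpha$, the point $z$ is within $\sqrt{(5+2e_j)\alpha+\alpha^2}$ of $x\#_\lambda y$.
2. By (P1), the point $x\#_\lambda y$ is within $e_j+\alpha$ of $\iota x'\#_\lambda\iota y'$.
3. By (8) with $b=2\alpha$, the point $\iota x'\#_\lambda\iota y'$ is within $\sqrt{6\alpha+4\alpha^2}$ of $\iota(x'\#_\lambda y')\in\iota(A_{j+1})$.

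By induction, $e_k\to0$ as $\alpha\to0$. Lemma B.1 gives $|\Pi|\ge(48k)^{-1/2}$ on $\iota(A_k)$. Since $\Pi$ is $1$-Lipschitz, the claim follows. ∎

### A.2 Proof of Lemma 3.2

Since $|W|\le1$, we have $u\ge\Lambda|t|^2/2-|t|\ge-1/(2\Lambda)$. Thus $g$ is complete. The manifold is simply connected, so it remains to check the curvature.

Write $u=u_0+u_1$, where $u_1=\langle W,t\rangle$. Over the complement of $\Omega_k$, the function $u=u_0$ is convex, and (2) gives $\sec_g\le0$.

Over $\Omega_k$, take a tangent plane $\Sigma$ with an orthonormal basis. Let $\omega$ be the sum of the squared norms of the $\mathbb R^3$-components of the two basis vectors. The Gram determinant of their $M$-components is at least $(1-\omega)_+$. Using $\nabla u_0=\Lambda R^2t$, we get
$$\sec_{\bar g}(\Sigma)\le-\kappa(1-\omega)_+,\qquad \operatorname{tr}_\Sigma\nabla^2u_0\ge\Lambda R^2\omega,\qquad |(\nabla u_0)^\perp|^2\ge(1-\omega)_+\Lambda^2|t|^2 .$$
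The bounds on $W$ give
$$|\nabla u_1|^2\le\tfrac{\kappa}{5}R^2,\qquad |\operatorname{tr}_\Sigma\nabla^2u_1|\le\tfrac{2\kappa}5(1+|t|)\le\tfrac{4\kappa}5R^2 .$$
Also $|(\nabla u)^\perp|^2\ge\frac12|(\nabla u_0)^\perp|^2-|\nabla u_1|^2$. Substituting into (2),
$$e^{2u}\sec_g(\Sigma)\le-(1-\omega)_+\Big(\kappa+\tfrac12\Lambda^2|t|^2\Big)-\omega\,\Lambda R^2+\kappa R^2 .$$
Both $\kappa+\frac12\Lambda^2|t|^2$ and $\Lambda R^2$ are at least $\kappa R^2$, and $(1-\omega)_++\omega\ge1$. The right side is therefore nonpositive. ∎

## B Proofs for Section 4

### B.1 Interpolation Analysis

Let $q(r)=r^2/(4(1+r))$, which is increasing on $[0,\infty)$.

**Proof of Theorem 4.4.** Apply Lemma B.2 to the inclusion $X_T\subset\mathbb R^3$. It gives $F_p(x)\ge1+q(|x|)$, while $F_p(0)=1$. So the tip $0$ is the unique minimizer for every $p$. By Lemma B.1, $d(\hat x,0)=|\hat x|\ge(48T)^{-1/2}$, which proves (i). Part (ii) follows because $48\cdot4\,(1+48^{-1/2})<220$.

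For (iii), take the $\ell_2$-product over $j\ge1$ of the closed unit balls of $X_{2^j}$, with squared distances in factor $j$ weighted by $1/(j(j+1))$. The weights sum to $1$, so this is a compact Hadamard space of radius at most $1$. Let the $i$-th data point equal $a_i$ in every factor. Since $F_2^2$ separates over the factors, the mean is the sequence of tips.

Given $T$, let $j=\max\{1,\lceil\log_2T\rceil\}$. Then $T\le2^j\le2T$ and $j\le1+\log_2T$. Geodesics are computed coordinatewise, so Lemma B.1 applied in factor $j$ gives
$$d(\hat x,x_2^\star)^2\ge\frac1{48\cdot2^j\,j(j+1)}\ge\frac1{96\,T(2+\log_2T)^2}.\qquad∎$$

We now prove the two lemmas used above.

**Lemma B.1.** *In $X_k$, every $x\in A_k$ satisfies $|x|\ge(48k)^{-1/2}$.*

*Proof.* For $x\in K_i$, let $\pi(x)=x-\langle\nu_i,x\rangle_+\,\nu_i$. If $x=y+\lambda\nu_i$ with $y\in K$ and $\lambda\ge0$, then $\langle\nu_i,x\rangle_+\le\lambda$, so $\pi(x)\in K_i$. Also $\langle\nu_i,\pi(x)\rangle\le0$, so (4) gives $\pi(x)\in K$. The map $\pi$ is the identity on $K$, so it is well defined on $X_k$.

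Define the potential $\Phi(x)=|\pi(x)|$. Then $\Phi(x)\le|x|$, and $\Phi(a_i)=\sin\theta$ by (5).

The cone $K$ is generated by the three unit vectors
$$f_l=\frac{(-2\sin\theta\,w_l,\ \cos\theta)}{\sqrt{1+3\sin^2\theta}},$$
and $f_l\perp\nu_i$ for $i\ne l$. Distinct generators have inner product
$$\rho=\frac{1-3\sin^2\theta}{1+3\sin^2\theta}\ge1-\frac1{2k}.$$
If $y=\sum_i\lambda_if_i$ with $\lambda_i\ge0$, then $\langle f_l,y\rangle\ge\rho\sum_i\lambda_i\ge\rho|y|$. Let $\{i,j,l\}=\{1,2,3\}$. On $K_i\cup K_j$ we have $\langle f_l,x\rangle=\langle f_l,\pi(x)\rangle$, and hence
$$\rho\,\Phi(x)\le\langle f_l,x\rangle\le\Phi(x)\qquad(x\in K_i\cup K_j). \tag{9}$$

Any two points $x,y$ lie in some $K_i\cup K_j$, and by (P2) so does their geodesic. We claim that along this geodesic,
$$\langle f_l,\cdot\rangle\ge\min\{\langle f_l,x\rangle,\langle f_l,y\rangle\}. \tag{10}$$
This is clear if the geodesic is a Euclidean segment. Otherwise we may assume $x\in K_i\setminus K$ and $y\in K_j\setminus K$. The geodesic is then a broken line through a point $z\in K$ that minimizes $|x-z|+|z-y|$ and is not on the Euclidean segment $[x,y]$.

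Suppose $\langle\nu_i,z\rangle<0$. By (4), moving $z$ slightly toward $x$ keeps it in $K$. This strictly shortens the broken line, a contradiction. Thus $\langle\nu_i,z\rangle=0$, and likewise $\langle\nu_j,z\rangle=0$. It follows that $z=\lambda f_l$ with $\lambda\ge0$.

Both $|x-\lambda f_l|$ and $|y-\lambda f_l|$ are strictly decreasing in $\lambda$ as long as $\lambda$ is below the minimum in (10). So (10) holds at $z$, and by linearity it holds on both segments.

By (9) and (10), $\Phi(x\#_\lambda y)\ge\rho\min\{\Phi(x),\Phi(y)\}$. Therefore, on $A_k$,
$$|x|\ge\Phi(x)\ge\rho^k\sin\theta\ge\tfrac12\sin\theta=(48k)^{-1/2}.\qquad∎$$

**Lemma B.2.** *Let $\Pi$ be a $\lambda$-Lipschitz map from a metric space to $\mathbb R^3$, with $\Pi(a_i)=(w_i,0)$ for $i=1,2,3$. Then $\lambda F_p(x)\ge1+q(|\Pi x|)$ for all $x$ and all $p\in[1,\infty]$.*

*Proof.* Put $y=\Pi x$. For a unit vector $a$, let $r=|y-a|$ and $b=1-\langle y,a\rangle$. Then $|b|\le r\le1+|y|$ and $r^2-b^2=|y|^2-\langle y,a\rangle^2$. Hence
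$$r\ge b+\frac{|y|^2-\langle y,a\rangle^2}{2(1+|y|)}.$$
Average this over $a=(w_i,0)$. The average of $b$ is $1$, and the average of $\langle y,a\rangle^2$ is at most $|y|^2/2$. Thus $\lambda F_1(x)\ge1+q(|y|)$. Finally, $F_p\ge F_1$. ∎

### B.2 Riemannian Oracle Analysis

The *level* of a point $(x,t)$ is $H(x)$. The proof uses two properties of the metric (7), both established below. A geodesic between two points gains at most one level (Lemma B.3). With high probability, a geodesic ray also gains at most one level (Lemma B.4).

**Proof of Theorem 4.5.** Set $k=3T+2$. We choose the parameters in the following order.

1. Choose $\alpha$ small in terms of $k$, as required in the last step of the proof.
2. Construct $M$, $H$, $L$ and $\eta$ as in Section 3.5.
3. Set $\gamma=\delta/((2Q+1)L)$.
4. Choose $\Lambda\ge1/\alpha$ large enough for Lemmas B.3 and B.4.

The instance is $(M\times\mathbb R^3,(1+\alpha)^{-2}g)$ with data $\bar a_i=(a_i,0)$. Since $u=0$ on $\{t=0\}$, Assumption 4.1 holds. The metric at $\bar a_1$ does not depend on the $v_l$, so we define normal coordinates using one fixed orthonormal basis there. A known constant rescaling does not affect the information in the answers, so we analyze queries to $g$.

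*Locality.* Let $g_j$ be the metric obtained by setting $v_l=0$ for all $l>jL$. It is Hadamard by Lemma 3.2, and it agrees with $g$ on a neighborhood of the points of level at most $j$.

Consider the $g$-segment that answers a query, together with the radial $g$-segments from $\bar a_1$ to its points. Suppose that all of them stay at level at most $j$. Then they are also $g_j$-geodesics. By uniqueness of geodesics and continuous dependence on initial data, the two normal charts agree near the answering segment. The oracles for $g$ and $g_j$ therefore return the same answer. For the same reason, and by Lemma B.3, the coordinates of the data are the same for $g$ and $g_1$.

*A surrogate run.* Fix the internal randomness of the algorithm. Run it on the input from $g_1$, and answer round $r$ using $g_{3r+1}$. If the answers become inconsistent, stop with an arbitrary fixed output. With $j=3r-2$, the queries of round $r$ depend only on $v_1,\dots,v_{jL}$. We require the following events.

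- For each point named in a query of round $r$, the $g$-ray from $\bar a_1$ with that coordinate vector as its velocity stays below level $j+1$.
- For each point-and-vector query of round $r$, interpret the point and the vector through the normal chart of $g_{j+1}$. If the point has level at most $j+1$, then the $g$-ray with these initial data stays below level $j+2$.
- The $g$-ray from $\bar a_1$ that corresponds to the output stays below level $k$.

The initial data in these three cases depend only on the first $jL$, $(j+1)L$ and $(k-1)L$ vectors, respectively. By Lemma B.4, each event fails with probability at most $L\gamma$. There are at most $2Q+1$ events, so all of them hold with probability at least $1-\delta$.

Suppose they all hold. The points queried in round $r$ then have level at most $j+1$, and the charts of $g$ and $g_{j+1}$ agree near them. Each answering segment has level at most $j+2$, by Lemma B.3 for a two-point query and by the second event otherwise. By Lemma B.3 again, the radial segments to its points have level at most $j+3=3r+1$. By locality, each surrogate answer equals the true answer. By induction on $r$, the two runs coincide. The true output therefore has level below $k$, so it lies over $\Omega_k$.

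*The error.* Extend $\Pi$ by $\Pi(x,t)=\Pi(x)$. Since $u\ge-\alpha$, this map is $\lambda$-Lipschitz for the rescaled metric, where $\lambda=(1+\alpha)e^\alpha$. Let $r_k=(48k)^{-1/2}$. Lemma 3.1 gives $|\Pi\hat x|\ge r_k-o(1)$ as $\alpha\to0$.

Since $F_p^\star\le1$, Lemma B.2 gives $q(|\Pi x_p^\star|)\le\lambda-1$. Thus $|\Pi x_p^\star|=o(1)$, uniformly in $p$, $\Lambda$ and the $v_l$. Using the Lipschitz bound and Lemma B.2 once more,
$$d(\hat x,x_p^\star)\ge r_k-o(1),\qquad F_p(\hat x)-F_p^\star\ge q(r_k)-o(1).$$
As $k\le5T$, we have $r_k^2\ge1/(240T)$ and $q(r_k)\ge1/(1100T)$. Taking $\alpha$ small enough proves the theorem. ∎

In the remaining lemmas, a $g$-geodesic is written $(x(s),t(s))$ and is parametrized so that $|x'|^2+|t'|^2=1$. The symbol $d$ denotes distance in $M$. From (7),
$$\nabla_tu=\Lambda R^2t+W(x),\qquad|\nabla_xu|\le|t|, \tag{11}$$
and $\nabla_xu=0$ outside $\Omega_k$.

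**Lemma B.3 (Segments).** *For all sufficiently large $\Lambda$, the following holds for every choice of the $v_l$. If the endpoints of a $g$-geodesic segment lie over $x_0,x_1\in\Omega_k$, then along the segment,*
$$d(x_0,x(s))+d(x(s),x_1)\le d(x_0,x_1)+\min\{\alpha,\tfrac1{2L}\}, \tag{12}$$
$$H(x(s))\le\max\{H(x_0),H(x_1)\}+C_H\,d(x_0,x_1)^2+\tfrac1{4L}. \tag{13}$$
*In particular, for an integer $0\le j<k$, if both endpoints have level at most $j$, then the segment has level at most $j+1$.*

*Proof.* Set $\mu=\min\{\alpha,\frac1{2L}\}/(3+D^2)$ and $G=C_H(2+2D)$. We first prove a maximum principle. Let $F$ be smooth on $M$, with $\nabla^2F\succeq\mu I$ everywhere and $|\nabla F|\le G$ on $\Omega_k$. We claim that
$$F(x(s))\le\max\{F(x_0),F(x_1)\}+\mu. \tag{14}$$

Let $P(t)=1-1/R\in[0,1)$. Then $\nabla P=t/R^3$, and
$$\nabla^2P=\frac I{R^3}-\frac{3tt^\top}{R^5}\succeq\Big(1-\frac92\,\frac{|t|^2}{R^2}\Big)I\succeq(1-5|t|)\,I .$$
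For $\Psi=F+\mu P$, equations (3) and (11) give
$$\mathcal L\Psi\ge\mu|x'|^2-G|t|+\mu\Big(|t'|^2-5|t|+\frac{\Lambda|t|^2}R-|t|\Big)\ge\mu+|t|\Big(\mu\Lambda\frac{|t|}R-G-6\Big).$$
The right side is positive if $|t|<\mu/(G+6)$. For larger $|t|$, the ratio $|t|/R$ is bounded below, so the right side is positive once $\Lambda$ is large.

At an interior maximum of $\Psi$ along the segment we would have $\Psi'=0$. Then (3) would give $\Psi''=\mathcal L\Psi>0$, which is impossible. So the maximum is attained at an endpoint, and (14) follows.

To obtain (12), apply (14) to
$$F=\sqrt{d(\cdot,x_0)^2+\mu^2}+\sqrt{d(\cdot,x_1)^2+\mu^2}+\tfrac\mu2\,d(\cdot,a_1)^2 .$$
The first two terms are convex, and the third has Hessian $\succeq\mu I$. The gradient has norm at most $2+D\le G$ on $\Omega_k$. At either endpoint, $F\le d(x_0,x_1)+2\mu+\mu D^2/2$. This gives (12).

To obtain (13), apply (14) to $F=H+C_H\,d(\cdot,x_0)^2$. Its Hessian is $\succeq C_HI$, its gradient has norm at most $G$ on $\Omega_k$, and $\mu\le1/(4L)$.

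The last assertion follows from (12) and the definition of $\Omega_{j+1}$. ∎

**Lemma B.4 (Rays).** *Let $\gamma\in(0,1)$. For all sufficiently large $\Lambda$, the following holds. Fix an integer $0\le j<k$, the vectors $v_1,\dots,v_{jL}$, and an initial velocity at a point of level at most $j$. With probability at least $1-L\gamma$ over the remaining vectors, the resulting $g$-ray stays below level $j+1$ forever.*

*Proof.* We may assume that the velocity is nonzero. We will use the following comparison fact, valid for continuous $a>0$ and $c\ge0$:
$$(ay')'\ge cy\ \text{ and }\ y(s_0)=y'(s_0)=0\quad\Longrightarrow\quad y\ge0\ \text{ for }s\ge s_0. \tag{15}$$
Indeed, integrating twice gives $(-y(s))_+\le C\int_{s_0}^s(-y)_+$ on each compact interval, and Grönwall's inequality applies.

*Step 1: each shell deflects in a new direction.* Let $jL<l\le(j+1)L$. Define $\sigma_l$ and $\sigma_l^+$ as the first times at which the level equals $(l-\frac12)/L$ and $(l-0.1)/L$, respectively. Up to time $\sigma_l$, the ray depends only on $v_1,\dots,v_{l-1}$.

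If $\sigma_l<\infty$, choose a unit vector $e_l\in\mathbb R^3$ orthogonal to both $t(\sigma_l)$ and $t'(\sigma_l)$, as a measurable function of these two vectors. Given $v_1,\dots,v_{l-1}$, the inner product $\langle e_l,v_l\rangle$ is uniform on $[-1,1]$. So with probability at least $1-L\gamma$, we have $|\langle e_l,v_l\rangle|\ge\gamma$ for every such $l$. Assume this event, and change signs so that $\langle e_l,v_l\rangle\ge\gamma$.

Suppose, for a contradiction, that the ray reaches level $j+1$. Then all the times $\sigma_l$ and $\sigma_l^+$ are finite.

*Step 2: crossing a shell requires a return.* We claim that for each $l$ there is a time $\tau_l\in(\sigma_l,\sigma_l^+)$ at which the level is at most $(l-1)/L$.

Suppose not. Then on $[\sigma_l,\sigma_l^+)$, only the $l$-th term of $W$ can be nonzero. The function $y=\langle e_l,t\rangle$ satisfies $y=y'=0$ at $\sigma_l$. By (11),
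$$\mathcal Ly\ge\Lambda R^2y+\eta\gamma\,\psi(LH-l+1).$$
By (3) and (15), $y\ge0$. Since $R^2\ge y^2$, it follows that
$$\mathcal Ly\ge\Lambda y^3+\eta\gamma\,\psi(LH-l+1). \tag{16}$$

We compare $y$ with a barrier that blows up inside the shell. Put $\xi=(LH-l+0.4)/0.3$. Then $\xi<0$ at $\sigma_l$, and $\xi$ first reaches $1$ at $\sigma_l^+$. Where $0\le\xi\le1$, the factor $\psi(LH-l+1)$ equals $1$. On $\{\xi<1\}$, define the $C^2$ function
$$B=b\,\frac{\xi_+^3}{1-\xi},$$
where $b>0$ is chosen below.

Where $\xi\le0$, we have $\mathcal LB=0$. Where $0<\xi<1$, the function $W$ is locally constant, so $\nabla_xu=0$ and $\mathcal LB=\nabla^2B(x',x')$. In that region,
$$\frac1{1-\xi}=1+\xi+\xi^2+\frac{\xi^3}{1-\xi}\le3+\frac Bb .$$
Hence, for constants $C_0,C_1$ that depend only on $L$ and $C_H$,
$$\mathcal LB\le\frac{C_0\,b}{(1-\xi)^3}\le C_1\Big(b+\frac{B^3}{b^2}\Big).$$
Take $b=\eta\gamma/C_1$ and $\Lambda\ge C_1/b^2$. Together with (16), this gives, throughout $[\sigma_l,\sigma_l^+)$,
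$$\mathcal L(y-B)\ge\Lambda(y^3-B^3)=\Lambda(y^2+yB+B^2)(y-B).$$
Both $y-B$ and its derivative vanish at $\sigma_l$, so (15) yields $y\ge B$. But $B\to\infty$ as $s\uparrow\sigma_l^+$, while $|y'|\le1$. This contradiction proves the claim.

*Step 3: there cannot be $L$ returns.* Let $z_l=x(\tau_l)\in\Omega_k$. For consecutive indices we have $\tau_{l-1}<\sigma_l<\tau_l$. The level is at most $(l-1)/L$ at both $\tau_{l-1}$ and $\tau_l$, and it equals $(l-\frac12)/L$ at $\sigma_l$. By (13),
$$d(z_{l-1},z_l)\ge\frac1{2\sqrt{C_HL}} .$$
Let $l_0=jL+1$. Applying (12) to the segment from $\tau_{l_0}$ to $\tau_l$ gives
$$d(z_{l_0},z_l)\ge d(z_{l_0},z_{l-1})+d(z_{l-1},z_l)-\frac1{2L}.$$
Summing over the $L-1$ indices $l>l_0$, we obtain
$$D\ge\frac{L-1}{2\sqrt{C_HL}}-\frac12 .$$
This contradicts (6). ∎

### B.3 Upper Bound Analysis

**Proof of Proposition 4.6.** Write $F=F_p$, $F^\star=F_p^\star$ and $x^\star=x_p^\star$. Assumption 4.1 gives $F^\star\le1$. We may assume $F^\star>0$, since otherwise all data points coincide. Put
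$$D_r=\mathbb E\,d(x_r,x^\star)^2,\qquad\Delta_r=\mathbb E\,F(x_r)^2-(F^\star)^2\ge0 .$$
For both values of $p$, conditionally on $x_r$, the selected point $a$ satisfies $\mathbb E\,d(x_r,a)^2=F(x_r)^2$ and $\mathbb E\,d(x^\star,a)^2\le(F^\star)^2$. With $\lambda=2/(r+2)$, inequality (1) gives
$$D_{r+1}\le(1-\lambda)D_r+\lambda^2(F^\star)^2-\lambda(1-\lambda)\Delta_r .$$
Multiplying by $(r+1)(r+2)$,
$$(r+1)(r+2)D_{r+1}\le r(r+1)D_r+4(F^\star)^2-\tfrac43\,r\,\Delta_r .$$
Sum over $r=0,\dots,T$, where the iterate $x_{T+1}$ is used only in the analysis. This gives $\sum_{r=1}^Tr\Delta_r\le3(T+1)(F^\star)^2$, and hence
$$\mathbb E\,F(\hat x)^2-(F^\star)^2\le6(F^\star)^2/T .$$

By (1), $F^2$ is strongly convex along geodesics, so $d(x,x^\star)^2\le F(x)^2-(F^\star)^2$. Also $F(x)-F^\star\le(F(x)^2-(F^\star)^2)/(2F^\star)$. Both claimed bounds follow. ∎
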